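# AR-Boost with an Exact Weak Learner: When Overshooting Stalls, Converges and Accelerates

Claude

*Autonomous unpublished manuscript*

**Abstract.** AR-Boost adds a constant $\frac12\log\rho$ to each step of AdaBoost so that it can accept classifiers that are worse than chance. We ask what this constant does when the weak learner returns the *best* classifier in its class. We identify a critical value $\rho^*$, below which the loss always decays exponentially and above which the algorithm can cycle. For stumps and trees on features without ties, and for halfspaces on distinct points, $\rho^*=\infty$ whatever the labels. On a single feature with margin $\gamma$, overshooting gives a quadratic acceleration: the loss decays as $\rho^{-\Omega(\gamma T)}$, while AdaBoost cannot do better than $e^{-O(\gamma^2T)}$. A suitable $\rho$ fits $n$ random labels in an optimal $\Theta(n)$ rounds, against $\Omega(n^2)$ for AdaBoost. Finally, we show that the same mechanism can cause severe overfitting.

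## 1 Introduction

Boosting builds an accurate classifier as a weighted vote of simple ones. AdaBoost [1] chooses each weight by an exact line search on the exponential loss. AR-Boost, introduced by Saha *et al.* [2], overshoots this line search by a constant $\lambda=\frac12\log\rho$, where $\rho>1$. A classifier then receives a positive weight whenever its error is below $\rho/(\rho+1)$.

The analysis in [2] leaves two matters open: (1) its training error bound decays only when the weak errors are below $1/(\rho+1)$, and (2) it does not establish the reported speed-up over AdaBoost. If the data have margin $\gamma$, the first condition is guaranteed only for $\rho<(1+\gamma)/(1-\gamma)$, a range that disappears as $\gamma\to0$. Yet the experiments use values such as $\rho=4$ and $\rho=5$.

We ask: *if the weak learner is exact, how large can $\rho$ be before AR-Boost stops fitting the data, and what does a large $\rho$ buy?*

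The answer depends on how the base classifiers differ from one another. After an overshoot, the negation of the last classifier is a strong candidate, and choosing it leaves the loss unchanged. The loss therefore never rises after the first round, but the algorithm may alternate between a classifier and its negation forever. We characterize when this can happen. It cannot happen if predictions can be changed one example at a time, and then AR-Boost *converges for every $\rho$*. For stumps on one feature, it is also *quadratically faster* than AdaBoost.

Section 2 reviews earlier work, and Section 3 describes one round of the algorithm. Section 4 determines the critical value of $\rho$ and the worst-case convergence time. Section 5 treats the loss, training error and generalization error of stumps. We conclude in Section 6.

## 2 Background and Related Work

We are given examples $(\mathbf x_i,y_i)$, $i=1,\dots,n$, with $y_i\in\{\pm1\}$, and a class $H$ of $\pm1$-valued classifiers that is closed under negation. Classifiers that agree on the sample are identified, so $H$ is finite. The *margin* $\gamma$ is the largest number such that every distribution on the sample admits a classifier with error at most $(1-\gamma)/2$. With an exact learner, AdaBoost has exponential loss at most $e^{-\gamma^2T/2}$ after $T$ rounds [1]. Decision stumps include the two constant classifiers, and a tied vote counts as a mistake.

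Constant offsets to AdaBoost's step also appear in SAMME [3] and in the margin-targeting methods of Breiman [4] and Rätsch and Warmuth [5]. AR-Boost corresponds to the *negative* target margin $-\tanh\lambda$, and reaching that target does not imply a correct classification. Telgarsky [6] analyzed shortened steps. Closest to our setting, Buja *et al.* [7], following Wyner, observed that doubling AdaBoost's step keeps the loss constant. AR-Boost takes this doubled step when the weak error is $1/(\rho+1)$. Our descent argument also resembles the period-two theorem of Goles and Olivos [8] for threshold networks.

Large steps are better understood for Euclidean gradient descent. Wu *et al.* [9] showed that on separable data it tolerates any constant step under the logistic loss, but can fail under the exponential loss. Meng *et al.* [10] found cycles on non-separable data. Zhang *et al.* [11] obtained arbitrarily small loss after $1/\gamma^2$ large adaptive steps, where $\gamma$ is the Euclidean margin; see [12] for recent rates with constant steps. These analyses do not cover the greedy choice of one classifier per round.

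Alon *et al.* [13] boosted classes of bounded VC dimension in $\tilde O(1/\gamma)$ rounds by replacing the vote with a more complex aggregation rule. They also studied the margins attainable by stumps, as did da Cunha *et al.* [14]. Our acceleration concerns a much narrower class, but it keeps the vote and changes only one constant in AdaBoost.

## 3 AR-Boost with an Exact Weak Learner

**Algorithm 1.** AR-Boost with an exact weak learner

> **input:** $\lambda=\frac12\log\rho>0$; an initial distribution $w^1$ (uniform in [2]); $F_0=0$
> **for** $t=1,2,\dots$ **do**
> &emsp; choose $h_t\in H$ with the least error $\varepsilon_t$ under $w^t$ {ties are arbitrary}
> &emsp; $\alpha_t=\lambda+\frac12\log\frac{1-\varepsilon_t}{\varepsilon_t}$, &ensp; $F_t=F_{t-1}+\alpha_th_t$
> &emsp; $L_t=\sum_iw^1_ie^{-y_iF_t(\mathbf x_i)}$, &ensp; $w^{t+1}_i=w^1_ie^{-y_iF_t(\mathbf x_i)}/L_t$
> **end for**

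AdaBoost is the case $\rho=1$. The stopping test of [2] is omitted because $\varepsilon_t\le\frac12$. If $\varepsilon_1=0$, we stop and declare the loss to be zero. Otherwise every $\varepsilon_t$ is positive. With $L_0=1$, direct substitution gives

$$Z_t:=\frac{L_t}{L_{t-1}}=(\rho+1)\sqrt{\frac{\varepsilon_t(1-\varepsilon_t)}{\rho}}=\frac{\cosh\lambda}{\cosh(\alpha_t-\lambda)}.\tag{1}$$

In particular, $L_1\le\sqrt\rho$. The convexity of $\log\cosh$ and the bounds $e^{|x|}/2\le\cosh x\le e^{|x|}$ give

$$-\log Z_t\ge(\alpha_t-2\lambda)\tanh\lambda,\qquad-\log Z_t\ge\alpha_t-2\lambda-\log2.\tag{2}$$

Let $v^t$ be the distribution proportional to $w^1_i\exp(-y_i(F_t-\lambda h_t)(\mathbf x_i))$. It omits the latest overshoot, so $h_t$ has error $\frac12$ under $v^t$. For $g\in H$, let $P_t(g)$ be the $v^t$-mass on which $h_t$ and $g$ are both right, and $N_t(g)$ the mass on which both are wrong.

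**Lemma 1.** *For $t\ge2$, write $\varepsilon_t=(1-\delta_t)/(\rho+1)$. For every $t\ge1$, the classifier $h_{t+1}$ maximizes $P_t-\rho N_t$, and*

$$\delta_{t+1}=2\max_{g\in H}\big(P_t(g)-\rho N_t(g)\big)\ge0,\tag{3}$$

$$\varepsilon_tN_t(g)\le(1-\varepsilon_t)P_t(g)\quad\text{for all }g\in H.\tag{4}$$

*For $t\ge2$, we have $\alpha_t\ge2\lambda$ and $Z_t\le\exp\big(-\frac{\rho-1}{2\rho}\delta_t\big)\le1$.*

The proof is in Appendix A. Convergence thus depends on whether the *gains* $\delta_t$ stay away from zero.

### 3.1 How Can AR-Boost Stall?

Take the 32 points of $\{\pm1\}^5$, labeled by majority, with uniform weights and stumps as the base class. The first classifier is a coordinate, say $x_1$, with error $5/16$. The pair $(P_1(g),N_1(g))$ equals $(\frac7{22},\frac1{10})$ when $g$ is another coordinate, and $(\frac2{11},\frac25)$ when $g$ is its negation. For the remaining stumps, $P_1=N_1$.

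If $\rho>35/11$, the only maximizer in (3) is therefore $-x_1$. Then $v^2=v^1$, and the same argument gives $h_3=x_1$. At $\rho=4$ or $\rho=5$, AR-Boost alternates forever on this easy problem. By Theorem 2 below, an arbitrarily small perturbation that removes ties in the feature values restores convergence.

## 4 Analysis of Convergence

### 4.1 The Critical Value of $\rho$

Let $v$ be a distribution on the sample, possibly with zeros, under which $h\in H$ has error $\frac12$. Define $P(g)$ and $N(g)$ from $(h,v)$ as above. We call $(h,v)$ a *$\rho$-trap* if

$$P(g)\le\rho N(g)\quad\text{and}\quad N(g)\le\rho P(g)\qquad\text{for all }g\in H.$$

Let $\rho^*$ be the infimum of the values $\rho\ge1$ for which a $\rho$-trap exists, with $\inf\emptyset=\infty$.

**Theorem 1.** *(a) If $1<\rho<\rho^*$, there is $c>0$ such that $L_T\le\sqrt\rho\,e^{-c\lfloor(T-1)/2\rfloor}$ for all $T\ge1$, all initial distributions and all tie-breaking rules.*

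*(b) If $\rho>\rho^*$, there is an initial distribution from which $L_T=1$ for all $T$, under all tie-breaking rules.*

*Proof.* (a) By Lemma 1, it suffices to bound $\max(\delta_t,\delta_{t+1})$ away from zero over all runs and all $t\ge2$. Suppose that both gains tend to zero along some sequence of runs and rounds. Along a subsequence, $h_t$ is a fixed $h$ and $v^t$ converges to some $v$. Since $\varepsilon_t\to1/(\rho+1)$, the limits of (3) and (4) say that $(h,v)$ is a $\rho$-trap, a contradiction.

(b) Take a $\rho'$-trap $(h,v)$ with $\rho'<\rho$, and discard the examples outside the support of $v$. Then $P(g)<\rho N(g)$ and $N(g)<\rho P(g)$ unless $g=-h$. Let $w^1=2\rho v/(\rho+1)$ where $h$ is right, and $w^1=2v/(\rho+1)$ elsewhere.

The error of $-g$ exceeds that of $h$ by $2(\rho P(g)-N(g))/(\rho+1)$. Hence $h_1=h$, $\varepsilon_1=1/(\rho+1)$ and $v^1=v$. By (3), $h_2=-h$ and $\delta_2=0$. Both steps equal $2\lambda$, so $Z_1=Z_2=1$ and $w^3=w^1$. □

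The distribution in (b) has least error $1/(\rho+1)$, so $\rho^*\ge(1+\gamma)/(1-\gamma)$. This recovers the range covered by [2]. The true range can be far larger.

### 4.2 Convergence for Every $\rho$

Call $H$ *connected* if any two of its members are joined by a path in $H$ whose consecutive members differ on one training example. The following classes are connected.

- **Stumps, when each feature takes $n$ distinct values.** Sliding the threshold leads to either constant.
- **Decision trees of bounded size or depth on such features.** Sliding the root threshold past all the data leaves a subtree. Repeating this leads to a constant, and stumps join the two constants.
- **Affine halfspaces on distinct points.** Perturb the hyperplane so that the projections on its normal are distinct, then slide it.

**Theorem 2.** *If $H$ is connected, then $\rho^*=\infty$ for every labeling. For every $\rho>1$ and every initial distribution,*

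$$L_T\le\sqrt\rho\,\exp\Big(-\frac{\rho-1}{2\rho}\,(4\rho)^{-n}\Big\lfloor\frac{T-1}2\Big\rfloor\Big).$$

*Proof.* By Lemma 1 and Theorem 1(b), it suffices to show that $\max(\delta_t,\delta_{t+1})\ge(4\rho)^{-n}$ for $t\ge2$. Assume $\delta_t\le\frac12$, so that (4) gives $N_t\le3\rho P_t$.

Sort the examples by decreasing $v^t$, and let $\tau_k$ be the mass outside the first $k$. For $k\ge1$, a path from $-h_t$ to $h_t$ contains a classifier $g$ that agrees with $h_t$ on exactly one of these $k$ examples, say $i$.

If $h_t$ is right on $i$, then $P_t(g)\ge v^t_i$ and $N_t(g)\le\tau_k$, so (3) gives $v_i^t\le\delta_{t+1}/2+\rho\tau_k$. If $h_t$ is wrong on $i$, then $v_i^t\le N_t(g)\le3\rho P_t(g)\le3\rho\tau_k$. Since $\tau_{k-1}-\tau_k\le v_i^t$, in both cases

$$\tau_{k-1}\le\delta_{t+1}/2+4\rho\,\tau_k.$$

Iterating from $\tau_n=0$ to $\tau_0=1$ gives $1\le(4\rho)^n\delta_{t+1}$. □

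The exponential dependence on $n$ is necessary at this level of generality.

**Theorem 3.** *For every $\rho>1$ there is $c>0$ such that, for infinitely many $n$, some sample of $n$ examples with tie-free features and some initial distribution force AR-Boost with stumps to have $L_T\ge\frac12$ for all $T\le e^{cn}$.*

The construction is in Appendix B. It uses exponentially many features. AdaBoost has $L_T\le e^{-T/(2n^2)}$ on the same data, because one tie-free feature already gives $\gamma\ge1/n$, as we see next.

## 5 Analysis of Stumps on One Feature

Let $x_1<\dots<x_n$ be real numbers, let $H$ be the stumps, and let $w^1$ be positive. Arrange the examples on a cycle. Each stump has a *cut* in one of the $n$ gaps, with the constants cutting between $n$ and $1$. Moving the cut across an example changes only that prediction.

Call the gap between $i$ and $i+1$ a *boundary* if $y_i\ne y_{i+1}$, and the gap between $n$ and $1$ a boundary if $y_n=y_1$. The number $m$ of boundaries is the number of label changes, rounded up to an odd number. We assume $m\ge3$, since otherwise some stump is perfect. The boundaries divide the cycle into *blocks* $1,\dots,m$.

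For any stump, $y_ih(x_i)$ changes sign across a gap other than the cut exactly when that gap is a boundary. An optimal stump is right on both sides of its cut, since otherwise moving the cut would improve it. The number of sign changes around a cycle is even, so its cut is a boundary. Its values of $yh$ on the blocks are therefore one of the vectors

$$u_k(j)=\begin{cases}(-1)^{j+k},&1\le j\le k,\\-(-1)^{j+k},&k<j\le m,\end{cases}\qquad k=0,\dots,m,\tag{5}$$

where $u_m=u_0$ and $u_k$ cuts between blocks $k$ and $k+1$. We have $\sum_ju_k(j)=1$ and $\sum_{k=1}^mu_k(j)=1$. Uniform mixtures of blocks and of stumps then show that $\gamma=1/m$.

Let $W_j$ be the current contribution of block $j$ to the loss, and call $d_j=-\log W_j$ its *depth*.

### 5.1 Exponential Loss

A step of size $\alpha$ increases the total depth by $\alpha$. The difficulty is to show that this increase is shared among all the blocks. We do so with a family of potentials that interpolates between the total depth and the least depth.

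Call a nonempty set $S$ of blocks *alternating* if the distance from each member to the next, going around the cycle, is odd. Singletons qualify, and $|S|$ is always odd. Consecutive members have opposite signs under $u_k$, except for the pair that encloses the cut. Thus $\sum_{j\in S}u_k(j)=\pm1$, and the sign is the common sign of that pair. Write $d(S)=\sum_{j\in S}d_j$. For odd $k\le m$, let $f_k$ be the least value of $d(S)$ over alternating sets of size $k$.

**Lemma 2.** *Let $u$ be an optimal stump for the current weights, and let $S$ be an alternating set of size $k$ with $\sum_{j\in S}u(j)=-1$. Then $k<m$, and*

$$d(S)+\log m\ge\begin{cases}f_3/3,&k=1,\\(f_{k-2}+f_{k+2})/2,&k\ge3.\end{cases}$$

The proof is in Appendix C. Let $D=-\frac1m\sum_j\log(mW_j)$, evaluated at the initial weights. For uniform $w^1$, we have $D\le\log(n/m)$.

**Theorem 4.** *For every labeling and every $\rho>1$, AR-Boost satisfies*

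$$L_T\le(m\rho)^{m/2}\,\rho^{-(T-1)/(2m)}.$$

*On the same data, AdaBoost satisfies $L_T\ge\exp(-2D-4T/m^2)$.*

*Proof.* Put

$$G=\log(2m\rho^2),\qquad\varphi_k=\tfrac G2k(m-k),\qquad\xi_t=\log\frac{L_t}{L_1^2}+\frac{2\lambda(t-1)}m.$$

We claim that $f_k\ge k\xi_t-\varphi_k$ for all odd $k$ after round $t$. This holds for $t=1$, since each $W_j\le L_1$.

Assume the claim after round $t-1$, and let $S$ be alternating of size $k$. Since $Z_t\le1$ and $1\le k\le m$,

$$k(\xi_t-\xi_{t-1})=k(2\lambda/m+\log Z_t)\le2\lambda+\log Z_t.\tag{6}$$

If the chosen stump sums to $+1$ on $S$, then $d(S)$ increases by $\alpha_t\ge2\lambda$, which suffices by (6). Otherwise we use Lemma 2 and the identities $(\varphi_{k-2}+\varphi_{k+2})/2=\varphi_k-2G$ and $\varphi_3/3=\varphi_1-G$. Before the step,

$$d(S)\ge k\xi_{t-1}-\varphi_k+G-\log m=k\xi_{t-1}-\varphi_k+4\lambda+\log2.$$

The step subtracts $\alpha_t$, which is at most $2\lambda+\log2-\log Z_t$ by (2). By (6), the claim follows again.

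Now $L_T\le me^{-f_1}\le me^{\varphi_1-\xi_T}$. Rearranging gives

$$L_T^2\le mL_1^2(2m\rho^2)^{(m-1)/2}\rho^{-(T-1)/m}\le(m\rho)^m\rho^{-(T-1)/m}.$$

For the lower bound, let $A_T=\sum_{t\le T}\alpha_t$. The total depth has increased by $A_T$, so for either algorithm the arithmetic–geometric mean inequality gives

$$-\log L_T\le A_T/m+D.\tag{7}$$

For $0\le r<1$, the maximum of $r\alpha-\log\cosh\alpha$ is $\frac{1+r}2\log(1+r)+\frac{1-r}2\log(1-r)\le r^2$. AdaBoost has $Z_t=1/\cosh\alpha_t$, so

$$rA_T\le-\log L_T+r^2T.\tag{8}$$

Take $r=2/m$ and combine (7) with (8). □

Thus, for $\rho\ge\max(m,1/\epsilon)$, AR-Boost reaches loss $\epsilon$ in $O(1/\gamma^2)$ rounds, however small $\epsilon$ is. This is a boosting counterpart of the result in [11].

The rate is also nearly sharp. If $m\tanh\lambda>1$, then (2) and (7) give $\limsup_T\frac1T\log\frac1{L_T}\le\frac{\log\rho}{m-\coth\lambda}$. For fixed $\rho$ and large $m$, this matches Theorem 4 within a factor $2+o(1)$.

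### 5.2 Training Error

From now on, $w^1$ is uniform. Any vote with zero training error needs at least $m-1$ stumps, one for each label change. AR-Boost can come within two rounds of this by sweeping once around the cycle.

Number the blocks so that $h_1$ is $u_0$. Let $v_j$ be the mass of block $j$ under $v^1$, and put

$$B=\frac{\max_jv_j}{\min_jv_j},\qquad\Delta=\max_k\Big|\sum_{j\le k}(-1)^jv_j\Big|.$$

**Lemma 3.** *Consider a sequence of samples and parameters for which $\rho B\Delta\to0$, and for which $B/\rho$ and $(1-\varepsilon_1)/(\rho\varepsilon_1)$ are bounded by a constant less than $1$. Eventually, after possibly reversing the numbering, the first $m+1$ stumps are $u_0,u_1,\dots,u_m$, and $F_{m+1}$ has zero training error. In rounds $2,\dots,m+1$, every example has weight $O(\rho\Delta)$.*

The proof is in Appendix D.

**Theorem 5.** *In each of the following settings, AR-Boost has zero training error after $m+1$ rounds, while AdaBoost needs $\Omega(m^2)$ rounds to reach zero training error.*

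*(a) The parameter $\rho>1$ is arbitrary but fixed, and $s$ is a fixed positive integer with $(s+1)/s<\rho$. The labels form a large odd number $m$ of runs, whose lengths repeat the pattern $s,s,s+1,s+1$.*

*(b) The labels are independent, each equal to $+1$ with a fixed probability $p\in(0,1)$, and $\log^2n\le\rho\le n^{1/3}$. Here the conclusion holds, with $m=\Theta(n)$, with probability tending to $1$.*

*Proof.* In (a), the alternating sums of block sizes over arcs are bounded. Hence $\varepsilon_1=\frac12-O(1/m)$, $\Delta=O(1/m)$ and $B\to(s+1)/s$. Lemma 3 applies.

In (b), standard concentration bounds give the following with probability tending to $1$:

- every block has size $O(\log n)$;
- the label pattern $-,-,+,-,+,+$ occurs $\Theta(n)$ times;
- every interval of length $\ell$ contains $p\ell+O(\sqrt{n\log n})$ positive labels.

If $p\ne\frac12$, optimality forces $h_1$ to differ from the better constant on only $O(\sqrt{n\log n})$ examples. So, for every $p$, the stump $h_1$ is right on $\max(p,1-p)\ell+O(\sqrt{n\log n})$ examples of each arc of length $\ell$. It follows that $\varepsilon_1\to\min(p,1-p)$, $B=O(\log n)$ and $\Delta=O(\sqrt{\log n/n})$. Again Lemma 3 applies.

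Now consider AdaBoost. Let $n_j$ be the size of block $j$, and $c_j$ the total coefficient given so far to $u_j$. The values of $yF$ on blocks $j$ and $j+1$ add up to $2c_j$. Zero training error therefore requires every $u_j$ to have been chosen.

When $u_j$ is first chosen, moving its cut across two blocks does not improve it. Hence $W_{j-1}\le W_j$ and $W_{j+2}\le W_{j+1}$. Multiplying these inequalities and using $c_j=0$ gives

$$2(c_{j-1}+c_{j+1})\ge\log\frac{n_{j-1}n_{j+2}}{n_jn_{j+1}}.$$

In both settings, the right side exceeds a positive constant for $\Omega(m)$ values of $j$. Coefficients never decrease, so zero training error at round $T$ implies $A_T\ge cm$ for a constant $c>0$. Also $D=O(1)$. Take $R=1+(D+1)/c$ and $r=R/m$. Then (7) and (8) give $R^2T/m^2\ge(R-1)A_T/m-D\ge1$. □

### 5.3 Generalization Error

During the sweep, a classifier can be chosen only if its error is at most $1/(\rho+1)$. This can exclude every informative feature.

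Fix an odd $d\ge3$. Let $y=+1$ with probability $\frac12+\frac1d$. Independently, draw $x$ uniformly from $[0,1]$, and $\zeta$ uniformly from the vectors in $\{\pm1\}^d$ whose coordinates sum to $1$. The features are $x$ and $z=y\zeta$. The label is the majority of $z$, while $x$ is pure noise.

**Theorem 6.** *Draw $n$ independent examples, let $H$ be the stumps on all $d+1$ features, and let $\log^2n\le\rho\le n^{1/3}$. With probability tending to $1$, AR-Boost reaches zero training error within $n+1$ rounds, and every iterate up to and including that round has test error at least $\frac12-\frac1d$. AdaBoost reaches zero training error in $O(d^2\log n)$ rounds, with test error tending to $0$ in probability.*

*Proof.* Condition on the pairs $(x_i,y_i)$, and assume the event in the proof of Theorem 5(b). By Lemma 3, the first $m+1$ rounds of AR-Boost restricted to $x$ are determined by the first stump and the direction. There are thus at most $2m$ such runs. They do not depend on the $\zeta_i$, and all their example weights are $O(n^{-1/7})$.

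Under any of these weight vectors, the expected error of $\pm z_j$ is at least $\frac12-\frac1{2d}$. By Hoeffding's inequality and a union bound, all these errors are at least $\frac12-\frac1{2d}-o(1)$, with probability tending to $1$. The best stump on $x$ has error $\frac12-\frac1d+o(1)$ in the first round, and at most $1/(\rho+1)$ afterwards. By induction, the unrestricted algorithm follows one of the restricted runs. Its iterates depend only on $x$, which is independent of the label, so their test error is at least $\frac12-\frac1d$.

The uniform vote of $z_1,\dots,z_d$ shows that $\gamma\ge1/d$. AdaBoost therefore has $L_T<1/n$ for some $T=O(d^2\log n)$. Votes of $T$ classifiers from a fixed VC class have VC dimension $O(T\log T)$ [1], so its test error tends to $0$. □

## 6 Conclusion

With an exact weak learner, AR-Boost converges from all initial weights when $\rho<\rho^*$, and can stall when $\rho>\rho^*$. For common base classes on tie-free data, $\rho^*$ is infinite. On one feature, the overshoot improves the rate from quadratic to linear in the margin. The same overshoot can lead the algorithm to memorize the labels through an irrelevant feature.

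Our results do not cover inexact learners, such as those with errors above $\frac12$ in the experiments of [2]. Acceleration is proved only for one feature, and Theorem 6 needs $\rho$ to grow with $n$. It remains open whether, from uniform weights, tie-free stumps always fit the data in a number of rounds polynomial in the numbers of examples and features.

## Appendix

### A Proof for Lemma 1

We have $w^{t+1}=2v^t/(\rho+1)$ where $h_t$ is right, and $w^{t+1}=2\rho v^t/(\rho+1)$ elsewhere. The error of $g$ under $w^{t+1}$ is therefore

$$\frac2{\rho+1}\Big(\frac12-P_t(g)+\rho N_t(g)\Big).$$

This gives (3). The maximum is nonnegative because $P_t(-h_t)=N_t(-h_t)=0$.

Similarly, $w^t=2(1-\varepsilon_t)v^t$ where $h_t$ is right, and $w^t=2\varepsilon_tv^t$ elsewhere. Under $w^t$, the error of $-g$ exceeds that of $h_t$ by $2(1-\varepsilon_t)P_t(g)-2\varepsilon_tN_t(g)$. Optimality of $h_t$ gives (4).

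For $t\ge2$, the bound $\varepsilon_t\le1/(\rho+1)$ gives $\alpha_t\ge2\lambda$. Finally, (1) gives $Z_t^2=(1-\delta_t)(1+\delta_t/\rho)\le e^{-(1-1/\rho)\delta_t}$. □

### B Proof for Theorem 3

Let $K$ be large and even, and put $\mu=4^{-K}$. Implied constants depend only on $\rho$. We describe a classifier by its vector of values $y_ih(\mathbf x_i)$, and use unnormalized weights. The learner maximizes the *score*, which is the weighted sum of this vector.

We construct vectors $g_1,\dots,g_M$ that the learner must choose in order. The sample consists of a light *counter*, which determines the order, and a *ladder*, which makes moving a threshold unprofitable.

**The counter.** Let $\eta=\frac12\tanh\lambda$ and $a_i=1+\eta2^{-i}$ for $1\le i\le K$. List the vectors $\sigma\in\{\pm1\}^K$ with sum zero and $\sigma(1)=1$ as $\sigma_0,\dots,\sigma_M$, in increasing order of $s(\sigma)=\sum_ia_i\sigma(i)$. Then $M=2^{K-o(K)}$ and $|s(\sigma_t)|\le\eta$, and consecutive values differ by at least $\eta2^{-K}$.

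The counter has two teams of $K$ positively labeled examples, indexed modulo $2$. Let $g_t$ equal $\sigma_t$ on team $t$ and $-\sigma_{t-1}$ on team $t-1$. The *ideal weights* of round $t$ are $\mu a_i$ on team $t$ and $\mu a_i\rho^{-\sigma_{t-1}(i)}$ on team $t-1$.

**The ladder.** Let $b_k=\rho^{(k-J)/2}$ for $1\le k\le J$, where $J=O(K)$ is chosen so that $b_1\le16^{-K}$. Rung $k$ has four examples. For each label, one has $g_t=(-1)^t$ and one has $g_t=-(-1)^t$. Their ideal weights in round $t$ are $b_k\rho^{g_t/2}$.

We have $n=2K+4J=O(K)$. A step of size $2\lambda$ along $g_t$ maps the ideal weights of round $t$ to those of round $t+1$. We start from the ideal weights of round $1$.

**The features.** For $1\le t\le M$, feature $t$ places example $i$ on the side of the origin given by $y_ig_t(i)$. Each side receives two examples of each rung, one with each sign of $g_t$. Going outward, place rungs $1,\dots,J$, with the example having $g_t=+1$ first in each rung, and then the counter examples. All positions are distinct. Every stump is some $\pm g_r$, with its signs reversed on an initial segment of one side of feature $r$.

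**The actual weights.** Suppose that $g_1,\dots,g_{t-1}$ have been chosen. Under any linear combination of them, two opposite examples of rung $k$ have weights with product $b_k^2$, and hence sum at least $2b_k$. Their initial sum is $2b_k\cosh\lambda$.

For $r<t$, (1) shows that $L_r$ is $\cosh\lambda$ times the loss of $F_r-\lambda h_r$. The counter has initial mass $O(K\mu)$, so

$$L_r\ge1-O(K\mu).\tag{9}$$

If $t>1$, then $\varepsilon_1=1/(\rho+1)+O(K\mu)$, so $\alpha_1=2\lambda+O(K\mu)$ and $L_1=1+O(K\mu)$. Lemma 1, (2) and (9) now give $\sum_{r<t}|\alpha_r-2\lambda|=O(K\mu)$. The actual weights of round $t$ are thus the ideal ones times $1+O(K\mu)$, uniformly in $t$.

**Scores on the counter.** Under the ideal weights, a vector equal to $\tau$ on team $t$ and $\tau'$ on team $t-1$ scores

$$\mu\Big[s(\tau)+\cosh(2\lambda)s(\tau')-\sinh(2\lambda)\sum_ia_i\tau'(i)\sigma_{t-1}(i)\Big].$$

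Among the vectors $\pm g_r$, those with $\tau'\ne-\sigma_{t-1}$ trail $g_t$ by at least $\mu[2\sinh2\lambda-2\eta(1+\cosh2\lambda)]=\mu\sinh2\lambda$. The only other competitor is $-g_{t-1}$, when $t\ge2$. It has $\tau=\sigma_{t-2}$, and trails by at least $\mu\eta2^{-K}$. Passing to the actual weights changes these scores by $O(K^2\mu^2)$. So $g_t$ leads all the other $\pm g_r$ by $\Omega(8^{-K})$ on the counter.

**Scores on the ladder.** The actual weights on rung $k$ are $b_k\theta^{g_t}$, where $\theta=\sqrt\rho\,(1+o(1))$. On either side of any feature, $g_t$ has ladder score $E=(\theta-\theta^{-1})\sum_kb_k=\Omega(1)$. Since $\theta^2\ge\sqrt\rho$ and $\sum_{i<k}b_i=(b_k-b_1)/(\sqrt\rho-1)$,

$$b_k/\theta\le(\theta-\theta^{-1})\sum_{i<k}b_i+b_1.$$

Hence the score $q$ of $g_t$ on an initial ladder segment lies in $[-b_1,2E+b_1]$, whichever example comes first in each rung. The corresponding stumps have ladder score $\pm(2E-2q)\le2E+2b_1$, against $2E$ for $g_t$.

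**The learner's choice.** A stump whose reversed segment reaches the counter has ladder score zero, and loses to $g_t$. Any other stump has the counter score of some $\pm g_r$. If that vector is not $g_t$, the stump loses because $b_1=o(8^{-K})$. If it is $g_t$, a nonempty reversal has $q>0$ by the ordering of feature $t$, and also loses.

Thus $g_t$ is chosen for every $t\le M$. Inequality (9) therefore holds for $M=e^{\Omega(n)}$ rounds. □

### C Proof for Lemma 2

Let $a$ and $b$ be the members of $S$ that enclose the cut, with $a=b$ if $k=1$. Both are misclassified. Moving the cut until it has just crossed $b$ cannot improve the stump. The correctly classified blocks between the cut and $b$ therefore have total weight at least $W_b$. One of them, $b'$, satisfies $d_{b'}\le d_b+\log m$. On the other side, we similarly find $a'$ with $d_{a'}\le d_a+\log m$.

The signs of $u$ on $a,a',b',b$ are $-,+,+,-$, with the cut in the middle. The three distances between these blocks are therefore odd, and $S\cup\{a',b'\}$ is alternating. Thus $k<m$ and

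$$f_{k+2}\le d(S)+d_a+d_b+2\log m.$$

For $k=1$, this reads $f_3\le3d(S)+2\log m$, which suffices. For $k\ge3$, deleting $a$ and $b$ merges three odd distances into one odd distance. Hence $f_{k-2}\le d(S)-d_a-d_b$. Adding the two inequalities proves the lemma. □

### D Proof for Lemma 3

Put $a=\alpha_1-\lambda\ge0$ and $\eta=8e^{12}\rho\Delta$. We have $B\eta\to0$, and may assume $\eta\le\frac14$. Since $h_1$ has error $\frac12$ under $v^1$, we have $\sum_j(-1)^jv_j=0$. In particular, reversing the numbering preserves $\Delta$.

Suppose that the first $k+1$ stumps are $u_0,\dots,u_k$. For $i\le k$, define $\beta_i$ by

$$\sum_{l=0}^i(-1)^l\alpha_{l+1}=a+\beta_i+(-1)^i\lambda,$$

so that $\beta_0=0$. By (5), the value of $y(F_{k+1}-\lambda h_{k+1})$ on block $j$ is

$$\begin{cases}(-1)^{j+1}(a+\beta_k),&j>k,\\2\lambda+(-1)^{j+1}(a+2\beta_{j-1}-\beta_k),&j\le k.\end{cases}\tag{10}$$

The block masses under $v^{k+1}$ are therefore proportional to

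$$V_j=\begin{cases}v_j\,e^{(-1)^j\beta_k},&j>k,\\\rho^{-1}v_j\,e^{(-1)^j(2\beta_{j-1}-\beta_k)},&j\le k.\end{cases}\tag{11}$$

We call the blocks $j\le k$ *visited*.

**The numbers $\beta_k$ stay small.** We show by induction that

$$|\beta_k|\le8\rho\Delta\prod_{j\le k}(1+12v_j)\le\eta.$$

The stump $u_k$ has error $\frac12$ under $v^{k+1}$. This says that $\tanh\beta_k=(X-Y)/(X+Y)$, where

$$X=\sum_{j>k,\ j\text{ odd}}v_j+\frac1\rho\sum_{j\le k,\ j\text{ even}}v_je^{2\beta_{j-1}},\qquad Y=\sum_{j>k,\ j\text{ even}}v_j+\frac1\rho\sum_{j\le k,\ j\text{ odd}}v_je^{-2\beta_{j-1}}.$$

The earlier $\beta_i$ have absolute value at most $\frac14$. Hence $X+Y\ge1/(2\rho)$ and $|X-Y|\le2\Delta+\frac3\rho\sum_{j\le k}v_j|\beta_{j-1}|$. The induction hypothesis and a telescoping sum give

$$|\tanh\beta_k|\le4\rho\Delta+6\sum_{j\le k}v_j|\beta_{j-1}|\le4\rho\Delta\prod_{j\le k}(1+12v_j).$$

This is at most $\frac18$, so $|\beta_k|\le2|\tanh\beta_k|$, as required.

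**The next stump is $u_{k+1}$.** Let $k<m$. Each candidate $u_i$ agrees with $u_k$ precisely on an arc with an odd number of blocks, starting at the cut of $u_k$. List the masses along this arc as $V_{(1)},V_{(2)},\dots$. By Lemma 1, the learner maximizes

$$V_{(1)}+(V_{(3)}-\rho V_{(2)})+(V_{(5)}-\rho V_{(4)})+\cdots.$$

Eventually $Be^{6\eta}<\rho$. By (11), each bracket is then negative, unless it passes from a visited block to an unvisited one.

A forward arc $k+1,k+2,\dots$ has no such passage. The best forward arc is therefore the single block $k+1$, with value at least $e^{-\eta}\min_jv_j$. For $k=0$ the same reasoning applies backward. We orient the cycle so that the learner chooses block $1$, which gives $v_m\le v_1$.

For $k\ge1$, a backward arc has at most one such passage, from block $1$ to block $m$. Its bracket is $v_me^{-\beta_k}-v_1e^{\beta_k}\le2v_1\sinh\eta$. The value of a backward arc is thus at most

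$$\Big(\frac B\rho e^{3\eta}+2B\sinh\eta\Big)\min_jv_j,$$

which is eventually less than $e^{-\eta}\min_jv_j$. Hence the learner chooses $u_{k+1}$.

**The end of the sweep.** At $k=m$, (10) gives $yF_{m+1}\ge\lambda-a-3\eta$ on every block. This is eventually positive, because $e^{2(a-\lambda)}=(1-\varepsilon_1)/(\rho\varepsilon_1)$ is bounded by a constant less than $1$. The bound on example weights follows from (11), together with $v_j\le2\Delta$ and $w^{t+1}\le2v^t$. □
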